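# Uncapacitated Fixed-Charge Flows and Lot-Sizing with a Single Source: Excluded Minors, Algorithms and Tight Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a quasi-polynomial algorithm for the uncapacitated single-source fixed-charge flow problem on every minor-closed class of graphs that omits some triangle fan and some twisted ladder, the two basic chains of copies of $K_4$. The algorithm also finds an optimal spanning tree solution when the costs have arbitrary signs, and this problem is NP-hard on every other minor-closed class. On triangle fans it is NP-hard even with non-negative costs. For lot-sizing with stock fixed costs on a graph in which every node can produce, we determine the minor-closed classes having tight formulations of polynomial size: those that omit a chain of triangles or, with stock upper bounds, a star.

**Keywords:** lot-sizing, fixed-charge network flow, stock fixed costs, graph minors, convex hull

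**Mathematics Subject Classification:** 90C11, 90C27, 90B05, 90B10, 05C83.

## 1 Introduction

Wolsey [24] gave a tight formulation of quadratic size for uncapacitated lot-sizing with stock upper bounds, stock fixed costs, overloads and backlogging. The underlying network is a source joined to every node of a path. We ask how far this network can be changed before the problem becomes hard. As zero costs contract an edge and prohibitive costs delete it, we consider classes of graphs closed under minors.

Our main result, Theorem 10, concerns a single source and uncapacitated arcs, each with a fixed cost and a unit cost. If the class does not contain arbitrarily long chains of $K_4$'s, the problem can be solved in quasi-polynomial time. Examples are the series-parallel graphs, the graphs with no long path, and the graphs that become forests when a fixed number of nodes is removed. For spanning tree solutions with costs of arbitrary sign, every other class is NP-hard. For non-negative costs we prove hardness for one of the two types of chain. When every node can produce, as in lot-sizing, Theorem 11 gives a complete classification, with tight formulations of polynomial size.

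Zangwill [25] showed that extreme single-source flows are arborescences; the general problem is NP-hard, see [9]. Polynomial algorithms are known for planar networks whose demand nodes lie on a fixed number of faces (Erickson, Monma and Veinott [7]), for a class of series-parallel networks (Ward [23]), and for certain directed grids [1, 11]. Groenland, Nederlof and Koana [8] solve the Steiner tree problem when a rooted $K_4$ minor is excluded. On the path, stock fixed costs were treated by Van Vyve and Ortega [22], and together with stock upper bounds by Atamtürk and Küçükyavuz [2]. We know of no earlier excluded-minor classification for single-source flows with both fixed and unit costs.

We borrow several ideas. Counting parametric solutions round by round comes from Gusfield [10] and Megiddo [15], the lattice argument in Lemma 7 from Topkis [20], and the use of strips from Ding [6]. Our hard instances encode half-products [4].

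Section 2 contains the problem and the results that we cite, and Section 3 the hard instances. In Section 4 we decompose the graphs without long chains, and in Section 5 we derive the algorithm. Section 6 returns to lot-sizing.

## 2 The Problem and Background

### 2.1 An MIP Formulation

We are given a connected digraph $(V,A)$ with source $r$ and demands $d_v\ge0$. Arc $e$ has unit cost $c_e$ and fixed cost $f_e$. Parallel arcs are allowed, so non-decreasing piecewise linear concave costs are included. Notions such as minors refer to the underlying graph. Problem FC-FLOW, in which $c,f\ge0$, is

$$\min\ \sum_{e\in A}(c_ex_e+f_ey_e)$$
$$x(\delta^-(v))-x(\delta^+(v))=d_v\quad\forall\, v\ne r\tag{1}$$
$$x\in\mathbb R^A_+,\quad y\in\{0,1\}^A\tag{2}$$
$$y_e=1\ \text{ if }\ x_e>0\quad\forall\, e.\tag{3}$$

In problem FC-TREE the costs have arbitrary signs, and $y$ must represent a spanning arborescence $\sigma$ rooted at $r$. The cost is then $f(\sigma)+\sum_v d_v\pi_v$, where the *potential* $\pi_v$ is the sum of the unit costs on the path to $v$.

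FC-FLOW reduces to FC-TREE on the same graph. It suffices to add, in both directions along each edge, an arc with zero fixed cost and a prohibitive unit cost.

### 2.2 Chains, Ladders and Strips

A *link* is $K_4$ with two edges deleted. The ends of the deleted edges form its two *ports*. There are two types:

i) ports $\{u,v\},\{u',v'\}$ and edges $uu',uv',vu',vv'$;

ii) ports $\{u,v\},\{u,v'\}$ and edges $vv',zv,zv',zu$.

A *chain* of length $t$ is formed from $t$ links by identifying the second port of each with the first port of the next. It is a *twisted ladder* if all links are of type i). It is a *triangle fan* if all are of type ii) with the same node $u$. Removing $u$ from a triangle fan leaves a *triangle chain*: a path $v_0,\dots,v_t$ and nodes $z_i$ adjacent to $v_{i-1}$ and $v_i$.

Two disjoint paths, possibly trivial, join the first and last ports of a chain, and any link can be removed by contracting along them. Hence a chain of length $3t$ has a twisted ladder or a triangle fan of length $t$ as a minor.

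A *ladder* of length $M$ consists of two disjoint paths, the *rails*, and $M$ disjoint paths, the *rungs*, that join them in the same order. A *strip* consists of two rails and non-crossing rungs that are single edges and may share ends. The ends of its rails are its *corners*. A strip in a graph is *isolated* if it has four distinct corners, these are joined in pairs by two end rungs, and no node other than a corner meets an edge outside the strip.

### 2.3 Basic Results

We use the following facts.

i) (Collins [5]) Fix the degree and the number of variables. Given $M$ polynomials in $(\theta,\eta)$, associate with each $\theta$ the set of sign vectors that they take as $\eta$ varies. Only $M^{O(1)}$ different sets occur. Systems of strict inequalities in such polynomials can be decided in polynomial time.

ii) (Sauer [18]) If a family of 0-1 vectors of length $N$ realizes all patterns on no $k+1$ coordinates, it has at most $(N+1)^k$ members.

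iii) (Huynh et al. [12]) The nodes of a graph with no ladder of length $M$ can be coloured with $c(M)$ colours so that in every 2-connected subgraph some colour appears exactly once.

iv) (Seymour [19]) Any two edges of a 3-connected graph belong to a common $K_4$ minor.

v) [17, 13] Graphs that exclude a fixed planar minor have bounded treewidth. The edges of such a graph can be merged, two groups at a time, in $O(\log n)$ levels, so that each group shares $O(1)$ nodes with the rest. The groups can be found in polynomial time.

vi) [3, 16] For suitable positive integers $a_i,W$, the subset sum polytope $\operatorname{conv}\{\xi\in\{0,1\}^m:a\xi=W\}$ has no extended formulation of size polynomial in $m$.

vii) (Kolman and Koutecký [14]) Suppose that each node of a graph of bounded treewidth takes a label from a list of polynomial size, subject to constraints on adjacent pairs. The convex hull of the indicator vectors of the feasible labellings has an extended formulation that can be written down in polynomial time.

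Fact i) yields the following *round principle*. Suppose that a procedure with input $\theta$ runs for $O(\log N)$ rounds. Suppose also that each new state is determined by the previous state and by the set of sign vectors of $N^{O(1)}$ polynomials, which themselves depend only on the previous state. Then at most $N^{O(\log N)}$ final states occur.

## 3 Two Hard Families

Consider a subset sum instance $a_1,\dots,a_m,W$ with $W\le S=\sum_i a_i$.

**Lemma 1** *FC-FLOW is NP-hard on the minors of triangle fans.*

**Proof** Take source $u$ and arcs $(u,v_0)$, $(v_{i-1},v_i)$, $(v_{i-1},z_i)$, $(z_i,v_i)$, $(u,z_i)$ for $i=1,\dots,m$. This graph is a minor of the triangle fan of length $m+1$. The demands are $a_i$ at $z_i$ and 1 at $v_m$. With $M=5S^2$ and $K=mM$, the non-zero costs are:

- fixed cost $M$ on $(v_{i-1},v_i)$;
- fixed cost $M+Ka_i+a_i^2-2(W+1)a_i$ on $(v_{i-1},z_i)$;
- unit cost $2a_i$ on $(z_i,v_i)$ and unit cost $K$ on $(u,z_i)$.

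Let $C=mM+KS-W^2$, and consider an extreme flow. The arc supplying $z_i$ costs at least $Ka_i$. If the path to $v_m$ uses an arc $(u,z_i)$, the total cost is therefore at least $KS+K>C$.

Otherwise the path visits every $v_i$. If both arcs leaving some $v_{i-1}$ are used, the cost is at least $(m+1)M+KS-2(W+1)S>C$.

In the remaining case each link either uses $(v_{i-1},z_i)$ and $(z_i,v_i)$, and we set $\xi_i=1$, or uses $(v_{i-1},v_i)$ and $(u,z_i)$, and we set $\xi_i=0$. The cost is
$$mM+KS+\sum_i\xi_i\Big(a_i^2-2(W+1)a_i+2a_i\big(1+\sum_{j>i}a_j\xi_j\big)\Big)=C+(a\xi-W)^2 .$$
So the optimal value is $C$ if and only if the instance is solvable. □

**Lemma 2** *FC-TREE is NP-hard on the minors of twisted ladders.*

**Proof** Take columns $\{u_i,v_i\}$ for $i=0,\dots,m$, a last column $\{w\}$, and all arcs in both directions between consecutive columns. The source is $u_0$. The demands are $a_i$ at $u_i$ for $i\ge1$, and $K\ge S$ at $v_0$. Every arc has unit cost $-K$, and the two arcs from column $i-1$ to $u_i$ have an additional unit cost $-2a_i$.

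A Hamiltonian path from $u_0$ to $v_0$ goes out to $w$ through one node of each column and returns through the other. Set $\xi_i=1$ if $u_i$ is visited on the way out. The position of $u_i$ on the path is affine in $\xi_i$, and the additional unit costs contribute
$$-\sum_i2a_i\xi_i\Big(K+S-\sum_{j<i}a_j\xi_j\Big).$$
The cost is therefore $(a\xi)^2$ plus a constant plus a linear function of $\xi$ with coefficients $O(mKS)$. Fixed costs of this order on the arcs from column $i-1$ to $u_i$ make it equal to a constant plus $(a\xi-W)^2$.

A spanning arborescence whose path to $v_0$ has $\ell$ arcs costs $-\ell K^2+O(m^2KS)$. Taking $K$ to be a large multiple of $m^2S$ forces this path to be Hamiltonian. □

## 4 The Structure of Graphs without Long Chains

We build a graph as a union of edge-disjoint *pieces* in two ways. A node is *shared* if it lies in more than one piece.

*S-composition.* Each piece has at most two shared nodes. Joining the shared nodes of each piece by an edge gives a graph with no $K_4$ minor.

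*F-composition.* There is a set $X$ of *hubs*. Each piece is either a *side piece*, having at most one shared node outside $X$, or a *forest piece*, having two shared nodes and containing no hub. Joining the shared nodes of each forest piece gives a forest, whose nodes are the shared nodes outside $X$.

Graphs with at most one edge have *depth* 0. An S-composition, or an F-composition with at most $k$ hubs, of graphs of depth at most $k$ has depth at most $k+1$. Taking subgraphs does not increase depth. If each edge of a graph of depth $k$ is replaced by a graph of depth at most $k'$ attached at its two ends, the result has depth at most $k+k'$.

We also need a simpler measure. The null graph has *rank* 0. A graph $G$ has rank at most $R+1$ if it has an induced forest $F$ such that each component of $G-F$ has rank at most $R$ and at most one neighbour in $F$. Taking subgraphs does not increase rank. Call a block *large* if it is 2-connected.

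**Lemma 3** *Suppose that $G$ has no ladder of length $M$ and that, for every set $X$ of at most $c(M)$ nodes, each path in the block forest of $G-X$ contains at most $p$ large blocks. Then the rank of $G$ is bounded in terms of $M$ and $p$.*

**Proof** Attaching graphs of rank at most $R'$, each with at most one neighbour, to a graph of rank $R$ gives rank at most $R+R'$. This follows by induction on $R$, using the same forest $F$.

Next let $K$ be a graph whose large blocks have rank at most $R$, with at most $p$ of them on any path of the block forest. Root each component, and let $F$ consist of the nodes joined to a root by a path of cut edges. Each component of $K-F$ has one neighbour in $F$. It is a large block minus that neighbour, with attached graphs that have fewer large blocks on their root paths. By induction on this number, $K$ has rank at most $(p+1)(R+1)$.

Now colour $G$ as in 2.3 iii), and let $c=c(M)$. We show by downward induction on $j$ that a large block $K$ of $G-X$ has bounded rank if $|X|\le j$ and $K$ uses at most $c-j$ colours. For $j=c$ there is no such block. For $j<c$, let $v$ have a unique colour in $K$. The large blocks of $K-v$ are blocks of $G-X-v$ with fewer colours. So $K-v$ has bounded rank by the previous paragraph, and hence so has $K$.

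Taking $j=0$ and applying the previous paragraph to $G$ completes the proof. □

**Lemma 4** *For every $t$ there is an $M$ with the following property. In a 3-connected graph $\Gamma$ with no chain of length $t$ as a minor, every ladder $L$ of length $M$ has 17 consecutive rungs that are rungs of an isolated strip, the first and last being its end rungs.*

**Proof** A *bridge* of a subgraph is either an edge outside it with both ends in it, or a component of the rest of $\Gamma$ together with its edges to the subgraph. Its nodes in the subgraph are its *feet*. Each of the following, lying off the rails, forms a link minor together with segments of the rails:

(a) two disjoint crossing paths between the rails;

(b) a connected subgraph with two neighbours on one rail and one on the other;

(c) a path between the rails and, disjoint from it, a path with both ends on one rail that jumps over its end.

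Thus there cannot be $t$ disjoint such configurations in disjoint sections of $L$.

Give index $i$ to the nodes of rung $i$ and to the rail nodes strictly between rungs $i$ and $i+1$. The *range* of a bridge of $L$ is the smallest interval containing the indices of its feet. A bridge is *long* if its range contains at least three indices. A long bridge yields (a) or (c) within its range: join two extreme feet through the bridge, extend along their rungs to the rails if necessary, and use a rung in between.

We claim that the feet of long bridges have a bounded number of different indices. Otherwise choose many such feet, with indices at least 2 apart. Fewer than $t$ of the corresponding ranges are pairwise disjoint, so many of them contain a common index $k$.

Suppose that many of these feet have index below $k-1$; the other case is symmetric. The part of $L$ with index at least $k$, together with the interiors of the corresponding bridges, is a connected set $Z$ adjacent to these feet. Many of the feet lie on one rail $U$ or in the interiors of rungs. For such a foot with index $i$, contract the segment of $U$ from rung $i$ to rung $i+1$, together with the interior of rung $i$, to a node. This node is adjacent to $Z$ and, along the two rungs, to two nodes of the other rail. We obtain a long triangle fan as a minor, which proves the claim.

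For large $M$ there are therefore $t$ well separated windows, each of 25 indices, in a section of $L$ containing no foot of a long bridge. One of them, with the bridges attached to it, contains none of (a), (b), (c).

Consider the bridges of the two *rails* that have a foot in the middle of this window. Each is made of rung interiors and bridges of $L$ that are not long. By (b) it cannot contain two rung interiors, so it lies within the window. If it has feet on both rails, then by (b) it has only two feet, and by 3-connectivity it is a single edge. By (a) these edges do not cross. By (c) every other bridge has its feet in a rail segment between two consecutive ends of such edges. If this bridge existed, or if the segment had an inner node, these two ends would separate $\Gamma$. So the middle of the window is an isolated strip. □

**Theorem 5** *For every $t$, the 2-connected graphs with no chain of length $t$ as a minor have bounded depth.*

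**Proof** We first treat a 3-connected simple graph $\Gamma$. Choose a family of node-disjoint isolated strips, and replace each by a *special* 4-cycle on its corners. Choose the family so that the resulting graph $\Gamma'$ has as few nodes as possible. Note that $\Gamma'$ is 2-connected and that $\Gamma$ contains a subdivision of it.

*Step 1: $\Gamma'$ has no long ladder.* Otherwise Lemma 4 gives an isolated strip $T$ of $\Gamma$ with disjoint rungs $e_1,\dots,e_{17}$ whose ends are nodes of $\Gamma'$. A chosen strip meets at most four of these rungs. If it meets $e_5$, it therefore lies strictly between $e_1$ and $e_9$. Being 2-connected, its nodes are then those of the part of $T$ between two rungs.

Let $e$ be the first rung of such a strip, or $e=e_5$ if there is none. Define $e'$ symmetrically from $e_{13}$. The part $T'$ of $T$ between $e$ and $e'$ is an isolated strip, and every chosen strip lies inside it or is disjoint from it. As $T'$ contains more than four nodes of $\Gamma'$, using it in place of the strips inside it contradicts the choice of the family.

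*Step 2: $\Gamma'$ has bounded rank.* We check the second hypothesis of Lemma 3, for which we may take $X\neq\emptyset$. Consider the large blocks that are inner nodes of a path in the block forest of $\Gamma'-X$. Ignore the at most $3|X|$ blocks that contain two nodes of a special cycle meeting $X$.

Let $K$ be another such block, with cut nodes $a,b$ on the path. There is a path in $\Gamma-\{a,b\}$ from $K$ to $X$, which we start at its last node in $K$. A special cycle containing both $a$ and $b$ lies in $K$, so each later passage through a chosen strip can be replaced by a path in its special cycle that avoids $a$ and $b$. Hence a third node $z$ of $K$ is joined to $X$ in $\Gamma'$ through the blocks hanging from $z$.

The block $K$ has a triangle minor with $a,b,z$ in different branch sets. If $t$ blocks led to the same node of $X$, we would have a triangle fan of length $t$ as a minor. So the number of blocks is bounded, and Lemma 3 applies.

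*Step 3: $\Gamma$ has bounded depth.* Call the chosen strips and the remaining edges of $\Gamma$ *atoms*. Atoms have depth at most 1. Let $K$ be an induced subgraph of $\Gamma'$ of rank at most $R$, with set of neighbours $X$. We show by induction on $R$ that the union of the atoms meeting $K$ has depth bounded in terms of $R$ and $|X|$.

Add to $X$ all special cycles that meet it, and remove their nodes from $K$. Let $F$ be the forest in the definition of rank, and let $K_i$ be the components of $K-F$. A special cycle in $K$ has at most one node in $F$, since otherwise some $K_i$ would have two neighbours in $F$. Hence the atoms meeting $K_i$ form a side piece for the hub set $X$, and by induction it has bounded depth. Every other atom is an edge of $F$, an edge with an end in $X$, or a strip with all corners in $X$. This gives an F-composition. Now take $K=\Gamma'$.

*Step 4: 2-connected graphs.* Take Tutte's decomposition [21] into 3-connected parts, cycles and bundles of parallel edges. By 2.3 iv), each 3-connected part that is an inner node of a path in the decomposition tree supplies a link whose ports are its two virtual edges on that path. So no path contains more than $t+1$ such parts.

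Root the tree and use induction on the largest number of 3-connected parts on a downward path. A 3-connected part at the top has bounded depth, and its virtual edges are replaced by graphs of bounded depth. Cycles and bundles at the top together form an S-composition. □

## 5 The Algorithm

### 5.1 Efficient Plans

Here demands and costs are arbitrary real numbers. Let $H$ be a network and $B$ a set of *boundary* nodes. An *environment* consists of:

- a new root $\rho$;
- *external* arcs with distinct heads in $B$, tails in $B\cup\{\rho\}$, and arbitrary unit costs;
- arbitrary demands at the nodes of $B$.

A *plan* is a set $\sigma$ of arcs of $H$ that, with the external arcs, forms a spanning arborescence rooted at $\rho$. Its cost $f(\sigma)+\sum_vd_v\pi_v$ is a polynomial of degree at most two in the data of the environment. A plan is *efficient* if it is the unique optimal plan in some environment. Let $E(H,B)$ be the set of efficient plans.

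**Lemma 6** *Let $H'$ be a subgraph of $H$. Let $B'$ contain every node of $H'$ that lies in $B$ or meets an arc of $H$ outside $H'$. If $\sigma\in E(H,B)$, then $\sigma\cap H'\in E(H',B')$.*

**Proof** Take an environment in which $\sigma$ is the unique optimum. Give each node of $B'$ whose parent arc is not in $H'$ an external arc from its nearest proper ancestor in $B'\cup\{\rho\}$, with unit cost equal to the difference of their potentials. Add the demand of each node outside $H'$ to that of its nearest ancestor in $B'\cup\{\rho\}$. Any plan for this environment can replace $\sigma\cap H'$ in $\sigma$, and both costs then change by the same amount. □

Call the data *generic* if distinct plans for the same external arcs have distinct cost polynomials. A small perturbation of $f$ makes the data generic and keeps efficient plans efficient, so we assume this from now on. The optimum is then unique in a dense set of environments. Consequently, from any list containing $E(H,B)$ we recover $E(H,B)$ by keeping the members that beat all the other plans of the list in some environment. We call this *filtering*.

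A class of graphs closed under subgraphs is *tame* if, for each fixed bound on $|B|$, the number $|E(H,B)|$ is at most $2^{(\log n)^{O(1)}}$. Here $n$ is the number of nodes and arcs of $H$, and the bound must hold for all orientations and data. We show that both compositions preserve tameness.

*Pieces with two terminals.* Let $P$ have boundary $\{u,v\}$, and let $D$ be the total demand of its other nodes. There are two kinds of plan.

i) A *cut* plan gives a parent to neither terminal. Its arcs and inner nodes cost $\alpha+\lambda\pi_u+(D-\lambda)\pi_v$, where $\lambda$ is the demand served from $u$.

ii) A *through* plan from $u$ to $v$ gives a parent to $v$. Its arcs and inner nodes cost $\alpha+D\pi_u$, and $\pi_v=\pi_u+\gamma$.

The numbers $\alpha,\lambda,\gamma$ depend only on the plan. Within an efficient plan of a larger network, a cut plan is the unique minimizer of $\alpha+\lambda(\pi_u-\pi_v)$. A through plan is the unique minimizer of $\alpha+\gamma q$, where $q$ is the demand of $v$ and its descendants outside $P$. So the efficient cut plans correspond to the breakpoints of the lower convex envelope of their points $(\lambda,\alpha)$. The same holds for the through plans in a given direction and their points $(\gamma,\alpha)$.

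### 5.2 A One-Dimensional Problem

Let $\varphi_1,\dots,\varphi_m$ be convex piecewise linear functions on compact intervals, whose ends count as breakpoints. Let each $g_i(z,\theta)$ be a minimum of affine functions, with $\theta$ of fixed dimension. Let $N$ bound the total number of breakpoints and affine functions. For given $z_0$, $z_m$ and $\theta$, consider
$$\min\ \sum_{i=1}^m\varphi_i(z_i-z_{i-1})+\sum_{i=1}^{m-1}g_i(z_i,\theta).\tag{4}$$
The objective is submodular, so there is a componentwise least minimizer. Its restriction to an interval is the least minimizer for the ends of that interval.

Call $w=(w_1,\dots,w_m)$ *extremal for* $\theta$ if each $w_i$ is a breakpoint of $\varphi_i$ and $w_i=z_i-z_{i-1}$ for the least minimizer $z$ of (4) with some choice of $z_0,z_m$.

**Lemma 7** *At most $N^{O(\log N)}$ vectors are extremal for some $\theta$.*

**Proof** First fix $\theta$. Let $z,z'$ be least minimizers, with increments $w,w'$. Suppose that $z_i\le z_i'$ and $z_j\le z_j'$. By submodularity, $\min(z,z')$ is a minimizer on $[i,j]$ for the ends $z_i,z_j$, and so $z\le z'$ on $[i,j]$. Hence $\{i:z_i\le z_i'\}$ and $\{i:z_i\ge z_i'\}$ are two intervals covering all the indices.

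Suppose that $z\ge z'$ on $[i,j]$, with $w_i<w_i'$ and $w_j>w_j'$. Raise $z_i,\dots,z_{j-1}$ and lower $z_i',\dots,z_{j-1}'$ by a small $\varepsilon$. The increments move towards each other and the values move apart. By convexity of $\varphi_i,\varphi_j$ and concavity of the $g$'s, the sum of the two objective values does not increase. So the lowered $z'$ is still a minimizer, a contradiction.

It follows that $w-w'$ cannot have three alternating signs within either of the two intervals. So it cannot have five alternating signs in all. Encode $w$ by its comparisons with the breakpoints. By 2.3 ii), at most $(N+1)^4$ vectors are extremal for $\theta$.

Now let $\theta$ vary. In round $j$ we compute the extremal vectors of all intervals of length at most $2^j$. A least minimizer has at most one increment that is not a breakpoint. Indeed, the objective is concave under small shifts of the block between two such increments, so this block could be lowered. Thus every least minimizer needed in round $j+1$ consists of at most four known extremal vectors and one increment determined by the ends. This gives $N^{O(1)}$ *competitors*.

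A candidate $w$ is a concatenation of two known extremal vectors. It is extremal if and only if, for some $z_0$, no competitor with the same ends is cheaper, and every competitor of equal cost lies above it. The costs are piecewise affine in $(\theta,z_0)$ with $N^{O(1)}$ pieces. So these tests are decided by the sign vectors of $N^{O(1)}$ affine functions as $z_0$ varies, and the round principle applies. □

We apply the lemma by means of one observation.

$(*)$ Suppose that $\Phi$ is concave on each box between consecutive breakpoints, and that its values at the breakpoint vectors are the costs of distinct plans. If one of these plans is the unique optimal plan, its vector is the unique minimizer of $\Phi$.

### 5.3 S-Compositions

**Lemma 8** *The S-compositions of graphs from a tame class form a tame class.*

**Proof** By adding pieces without arcs, we may assume that each piece has two terminals and that $H$ is built from the pieces by series and parallel operations. Let $N$ be at least $n$ and at least the total number of efficient plans of the pieces.

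*Step 1: two terminals.* The number of efficient plans is subadditive under both operations.

- In parallel, the two cut plans depend on the single parameter $\pi_u-\pi_v$. A through plan in one part fixes this parameter, and so determines the cut plan of the other part.
- In series, the two through plans depend on the single parameter $q$. A cut plan in one part fixes the demand at the middle node, and so determines the through plan of the other part.

Hence each two-terminal subnetwork in the construction has at most $N$ efficient plans.

*Step 2: reduction to strips.* Mark one piece containing each node of $B$. In the construction tree, the ancestors of the marked pieces form $O(1)$ paths without branching. Along such a path, unmarked subnetworks are attached one at a time, in series or in parallel. They form a strip whose edges, called *elements*, are two-terminal subnetworks. The strip meets $B$ and the rest of $H$ only at its corners. The order of attachment orders its elements, and every interval of elements is again a strip.

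By Lemma 6 it suffices to count the efficient plans of such a strip, with the corners as boundary. In a plan, the through elements form a forest, each component of which contains a corner. A rung with a through plan is called a *tie*.

*Step 3: straight plans.* Call a plan *straight* if all rungs are cut and all rail elements are through. Each rail is then directed from one end to the other. Fix these directions, and take an efficient straight plan with its environment.

Let $\lambda_j$ be the demand that rung $j$ draws from the first rail, and let $\varphi_j$ be the envelope of its efficient cut plans. For a rail element $P$, let $W_P(q)$ be the minimum of $\alpha+\gamma q$ over its efficient through plans. The demand $q_P$ beyond $P$ is affine in $\lambda$. Put
$$\Phi(\lambda)=\sum_j\varphi_j(\lambda_j)+\sum_PW_P(q_P(\lambda))+L(\lambda),$$
where the affine function $L$ is the cost of the external arcs. By $(*)$ the vector of our plan is the unique minimizer of $\Phi$.

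In particular it is the unique minimizer among the vectors with the same sum. On these vectors $L$ is constant. Moreover, if $P$ lies between rungs $j$ and $j+1$, then $q_P$ equals a constant plus $\theta_i\pm(\lambda_1+\dots+\lambda_j)$, with one parameter $\theta_i$ for each rail. So $\lambda$ is extremal for a problem (4) of size $N^{O(1)}$. Given $\lambda$, the plans of the rail elements are determined by the position of $\theta_1,\theta_2$ among $N^{O(1)}$ thresholds. By Lemma 7 there are $N^{O(\log N)}$ efficient straight plans.

*Step 4: general plans.* A strip without ties has at most one cut element on each rail, since the nodes between two such elements would not reach a corner. It therefore consists of at most three straight parts and two single elements, and it has $N^{O(\log N)}$ efficient plans without ties.

Between two consecutive ties at least one rail is cut, as otherwise there is a cycle. Both rails are cut for at most one pair of consecutive ties, as otherwise some component contains no corner. Thus, apart from at most three parts without ties, the plan consists of at most two *snakes*. A snake is a strip that begins and ends with a tie and whose through elements are connected.

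In the environment of Lemma 6 a snake has a single external arc, entering, say, its first tie. Form an acyclic digraph whose nodes are the rungs, each with one of its efficient through plans. An arc joins two such nodes for each efficient plan without ties of the elements between them that, together with the second tie, extends the arborescence to all the new nodes. Every path from the first rung to the last gives a plan of the snake.

Let $p_j$ be the potential of the $j$-th tie on the first rail. An arc determines $p_{j+1}-p_j$, and it determines $\pi_v-p_j$ for each new node $v$. Define its length as the sum of three terms:

- its fixed costs;
- $\sum_v d_v(\pi_v-p_j)$ over the new nodes;
- $p_{j+1}-p_j$ times the demand of all later nodes.

Adding the cost of the first tie, we obtain the cost of the plan. The lengths are affine in the four corner demands, and our plan is the unique shortest path. Shortest paths can be computed by repeated squaring in $O(\log n)$ rounds of comparisons. As the digraph has quasi-polynomial size, the round principle gives a quasi-polynomial number of snakes. □

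### 5.4 F-Compositions

**Lemma 9** *For each fixed $h$, the F-compositions with at most $h$ hubs of graphs from a tame class form a tame class.*

**Proof** Add $B$ to the hub set $X$. Add also the shared nodes of any forest piece that has a node of $B$ in its interior. Thus we may assume that $B=X$. We regard each union of pieces as containing all the hubs. A plan is *direct* if it gives no hub a parent.

*Step 1: direct plans.* For a direct plan the environment matters only through the vector $\theta$ of hub potentials. An efficient plan is optimal on an open set of $\theta$, so we may exclude finitely many hypersurfaces. The data then remain generic when $\theta$ is fixed.

Merge the pieces in $O(\log n)$ levels, as in 2.3 v), so that the boundary of each union $H'$ consists of $X$ and $O(1)$ forest nodes. Let $E_\theta(H')$ be the set of plans that are uniquely optimal in some environment in which each hub $x$ has an external arc from $\rho$ of unit cost $\theta_x$.

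To bound $|E_\theta(H')|$, delete the arcs entering hubs, add $\theta_x$ to the unit costs of the arcs leaving $x$, and identify the hubs. A forest plus one node has no $K_4$ minor, so we obtain an S-composition. Its pieces belong to a tame class, because identifying boundary nodes without entering arcs has the same effect as joining them by external arcs of cost zero. By Lemma 8, $|E_\theta(H')|\le N$ for a quasi-polynomial $N$ independent of $\theta$.

For a single piece, $E_\theta$ is obtained by filtering a fixed list. For a union, by Lemma 6, it is obtained by filtering the unions of plans from its two parts. Each level is therefore decided by the sign vectors of $N^{O(1)}$ polynomials in $\theta$ and $O(1)$ further variables. By the round principle, the number of efficient direct plans is quasi-polynomial.

*Step 2: general plans.* Let $\sigma$ be efficient, and fix its environment. Mark each side piece that contains the parent arc of a hub. If such a piece has a forest node $v$, follow the path of $\sigma$ to $v$ from its nearest hub ancestor. This path starts in a side piece, which we also mark, and then follows a path of the forest.

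Let $F'$ be the union of these forest paths. Consider the smallest subforest that connects their ends within each tree. Let $Y$ consist of these ends and of the nodes of $F'$ with degree at least three in that subforest. Then $|Y|=O(1)$, and $Y$ divides $F'$ into $O(1)$ directed paths of through plans, the *spines*. There are quasi-polynomially many choices for the spines, the marked pieces and the plans of the marked pieces. Fix one choice.

By the definition of $Y$, a component of the forest without the edges of $F'$ that contains an inner spine node $v$ contains no other node of $F'$. Let $R_v$ be the union of the pieces belonging to this component. Let $R_0$ be the union of all remaining pieces that are neither marked nor on a spine. The plan $\sigma$ is direct on $R_v$ for the hubs $X\cup\{v\}$, and direct on $R_0$ for the hubs $X\cup Y$. By Step 1, the optimal costs $g_v(\pi_v,\theta)$ and $g_0$ of these parts are minima of quasi-polynomially many affine functions of their hub potentials.

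For each spine piece $P$, let $\varphi_P$ be the envelope of its efficient through plans. All potentials on $X\cup F'$ are affine in the vector $\gamma=(\gamma_P)$. Put
$$\Phi(\gamma)=\sum_P\varphi_P(\gamma_P)+\sum_vg_v(\pi_v,\theta)+g_0+L(\gamma),$$
where the affine function $L$ accounts for the remaining costs. By $(*)$ the vector of $\sigma$ is the unique minimizer of $\Phi$.

Now vary $\gamma$ on a single spine, keeping its sum fixed. Only the potentials of the inner nodes of this spine change. So we have a problem (4) in these potentials, whose functions do not depend on the environment. By Lemma 7, each spine has quasi-polynomially many possible plans. Given these, the plans on $R_0$ and the $R_v$ are determined by quasi-polynomially many affine comparisons in the $O(1)$ potentials on $X\cup Y$. By 2.3 i), the number of outcomes is quasi-polynomial. □

### 5.5 The Classification

**Theorem 10** *Let $\mathcal C$ be a minor-closed class of graphs.*

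*i) If $\mathcal C$ omits some triangle fan and some twisted ladder, then FC-TREE and FC-FLOW can be solved on $\mathcal C$ in time $2^{(\log n)^{O(1)}}$ times a polynomial in the input length. The exponent depends on $\mathcal C$.*

*ii) If $\mathcal C$ contains every triangle fan, both problems are NP-hard on $\mathcal C$.*

*iii) If $\mathcal C$ contains every twisted ladder, FC-TREE is NP-hard on $\mathcal C$.*

**Proof** Parts ii) and iii) follow from Lemmas 1 and 2 and the reduction in 2.1.

For i), it suffices to solve FC-TREE. The problem separates over the blocks once the demand beyond each cut node is moved to that node. So we may assume that the graph is 2-connected. Scale the data to integers, multiply the costs by $2^{|A|+1}$, and add $2^i$ to the fixed cost of the $i$-th arc. The data are now generic, and the unique optimum is also optimal for the original costs.

By 2.2 the graph has no long chain as a minor. By Theorem 5 it has bounded depth, as do its subgraphs. By Lemmas 8 and 9 these subgraphs belong to a tame class.

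Triangle fans are planar, so we can merge the arcs as in 2.3 v). Give each group as boundary its shared nodes and, if present, $r$. By Lemma 6, the efficient plans of a group are obtained by filtering the unions of the efficient plans of its two parts. Filtering requires the solution of systems of strict quadratic inequalities in $O(1)$ variables, which is covered by 2.3 i). All lists have quasi-polynomial length, and the last one contains the optimal solution. □

Thus, unless NP has quasi-polynomial algorithms, condition i) characterizes the minor-closed classes on which FC-TREE has one. We have not settled whether the running time can be made polynomial. Nor have we settled the complexity of FC-FLOW on classes that contain all twisted ladders but not all triangle fans, since Lemma 2 uses negative costs.

## 6 Tight Formulations for Lot-Sizing on a Graph

Let $H$ be a simple graph. Add a production arc from the source to every node, and replace each edge by two opposite stock arcs. Let $X^{LS\text{-}U}(H)$ be the set (1)-(3) for this network. Let $X^{LS\text{-}U\text{-}SUB}(H)$ be the same set with upper bounds on the stock arcs. When $H$ is a path, the stock arcs represent stock and backlog, each with its own set-up variable.

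We say that such a set has a *compact tight formulation* on a class if, for all demands and bounds, its closed convex hull is the projection of a polyhedron described by polynomially many inequalities.

**Theorem 11** *Let $\mathcal H$ be a minor-closed class of graphs.*

*i) $X^{LS\text{-}U}$ has a compact tight formulation on $\mathcal H$ if and only if $\mathcal H$ omits some triangle chain.*

*ii) $X^{LS\text{-}U\text{-}SUB}$ has a compact tight formulation on $\mathcal H$ if and only if $\mathcal H$ omits some star $K_{1,t}$.*

*In each case optimization is polynomial if the condition holds, and NP-hard with non-negative costs otherwise.*

**Proof** Under either condition $H$ has bounded treewidth. We construct labellings as in 2.3 vii) with two properties. Each labelling gives, linearly, a feasible flow $x$ and a 0-1 vector $y'$ covering its support. Each extreme flow arises with $y'$ equal to its support. The closed convex hull is then obtained from the convex hull of these pairs by imposing $y'\le y\le1$ and adding to $x$ a non-negative circulation on the arcs without bounds.

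i) If a triangle chain is omitted, $H$ has no long ladder, and paths in the block forests of its subgraphs contain boundedly many large blocks. By Lemma 3, $H$ has bounded rank. With $F$ as in the definition of rank, a path of $H$ consists of a path in $F$ and at most two end portions, each in a component of $H-F$. By induction on the rank, $H$ has polynomially many paths.

Label each node $v$ with its supply path from the source, allowing the empty label if $d_v=0$. If this path ends with a stock arc $(w,v)$, require the label of $w$ to be its initial part. Let $x_e$ be the total demand of the nodes whose labels contain $e$. Let $y'_e=1$ if $e$ is the last arc in the label of its head.

Conversely, suppose that $H$ is a triangle chain. Setting $x_e=y_e=0$ on the unwanted arcs gives a face, whose network is that of Lemma 1. The solutions of cost $C$ form a face of this face. Its projection onto the set-up variables of the arcs $(v_{i-1},z_i)$ is the subset sum polytope. Now use 2.3 vi) and Lemma 1.

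ii) If $K_{1,t}$ is omitted, every connected set $U$ of nodes has fewer than $t$ neighbours, and all degrees are less than $t$. As $U$ is a component of the graph left by deleting its neighbours, there are polynomially many such sets. Fewer than $2t^2$ stock arcs enter or leave each of them.

For an extreme flow, the network has a spanning tree outside which every arc is at zero or at its bound. Deleting a stock arc from this tree separates a connected set $U$ from the source. The flow on the arc is determined by $U$ and by the states of the other stock arcs entering or leaving $U$. So it takes polynomially many values. Label each node with the flows on its stock arcs, chosen among these values so that the bounds hold and its production is non-negative. Require adjacent labels to agree, and let $y'$ be the support.

Conversely, take a star with centre $w$ and leaves $0,\dots,m$, with demand $a_i$ at each leaf $i\ge1$. Keep only production at the leaves, the arc $(0,w)$ with upper bound $W$, and the arcs $(w,i)$ for $i\ge1$. Put fixed cost 1 on both arcs entering each leaf $i\ge1$, and unit cost 1 on its production arc. Every solution costs at least $m+S-W$. Equality requires each leaf to use exactly one arc, and the leaves supplied from $w$ to have total demand $W$. So the problem is NP-hard, and a face projects onto the subset sum polytope. □
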